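# Stochastic momentum with dependent data: a sharp step-size threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum methods are often run on temporally correlated data, where they can resonate and diverge at step sizes that are safe under independent sampling. The existing theory of this effect covers periodic linear models and does not say which step sizes remain safe in general. We answer this question for smooth convex losses. For heavy ball and Nesterov momentum with parameter $\beta$, $L$-smooth losses, and data with mixing time $\tau$, the largest step size that guarantees convergence under interpolation has order $(1-\beta)\max\{1/\tau,\,1-\beta\}/L$. For step sizes up to order $(1-\beta)/(L\tau)$, we also prove strongly convex, convex, and non-convex rates without interpolation, bounded gradients, batching, or logarithmic factors. Above the threshold, a single quadratic problem causes almost sure exponential divergence. On that problem, optimally tuned momentum is slower than plain SGD by a factor $\Omega(\min\{\tau,1/(1-\beta)\})$.

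## 1 Introduction

This paper studies the problem

$$
\min_{\theta\in\mathbb R^d}F(\theta)=\mathbb E_{\xi\sim\pi}f(\theta;\xi) \tag{1}
$$

when the samples $\xi_0,\xi_1,\dots$ form a dependent stream, as in reinforcement learning or time-series prediction. The optimizer is stochastic gradient descent (SGD) with momentum,

$$
g_k=\nabla f(\theta_k;\xi_k),\qquad v_{k+1}=\beta v_k-\gamma g_k,\qquad \theta_{k+1}=\theta_k+v_{k+1}+\alpha(v_{k+1}-v_k). \tag{2}
$$

Here $v_0=0$, $\theta_0$ is deterministic, $\gamma>0$, and $0\le\alpha\le\beta<1$. The choice $\alpha=0$ gives heavy ball (Polyak, 1964), and $\alpha=\beta$ gives Nesterov momentum (Sutskever et al., 2013).

For $L$-smooth convex losses, neither dependence nor momentum alone threatens stability. Without momentum, every step of size at most $2/L$ is nonexpansive, whatever the order of the data. With independent samples, an *effective step size* $\eta=\gamma/(1-\beta)$ of order $1/L$ is safe for every $\beta$ (Sebbouh et al., 2021).

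The combination behaves differently. Banman et al. (2022) showed that correlated inputs can make momentum diverge through parametric resonance. Their theory treats linear regression with periodic covariate shift, while non-periodic data and nonlinear models are studied experimentally. Convergence results for momentum under Markov sampling avoid the effect by bounding the stochastic gradients (Doan et al., 2020; Alacaoglu and Lyu, 2023) or by using batches as long as the mixing time (Beznosikov et al., 2023). This leaves open which constant step sizes are safe for (2) on a mixing stream.

We show that the threshold is, up to universal constants,

$$
\gamma^\star\asymp\frac{1-\beta}{L}\max\Big\{\frac1\tau,\ 1-\beta\Big\}. \tag{3}
$$

Thus the effective step size must shrink by the *shorter* of two time scales: the memory $\tau$ of the data and the memory $1/(1-\beta)$ of the optimizer.

Table 1 collects the results. The contributions are the following.

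- We prove convergence rates for $\eta\lesssim1/(L\tau)$, uniformly over $\beta$. In the convex cases, the only noise assumption is a finite variance at the optimum.
- We determine the exact stability threshold for arbitrarily ordered data. Sufficiency is a form of the circle criterion, and we attain the threshold with cyclic least squares in two dimensions.
- We construct a finite Markov chain on which all step sizes above the order in (3) diverge almost surely, and no smaller step size recovers the speed of SGD when both memories are long.

**Table 1.** Main results, with $\varepsilon=1-\beta$, $\ell=\beta/\varepsilon-\alpha$, and $r\asymp\min\{\eta\mu,\varepsilon\}$. Coefficients of the decaying terms are given in the theorems.

| Setting | Step size | Conclusion | Theorem |
|---|---|---|---|
| Strongly convex | $\eta L\lesssim1/\tau$ | Squared distance $\mathcal O((1-r)^T+\eta^2\tau\sigma^2/r)$ | 1 |
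| Convex | $\eta L\lesssim1/\tau$ | Objective gap $\mathcal O(1/T+\eta\tau\sigma^2)$ | 2 |
| Non-convex | $\eta L\lesssim1/(\rho\tau)$ | Squared gradient $\mathcal O(1/T+\eta L\tau\delta)$ | 3 |
| Interpolation, any order | $\eta L\le2/(1+2\ell)$ | Bounded iterates, exact threshold | 4, 6 |
| Interpolation, mixing | $\eta L\lesssim\max\{1/\tau,\varepsilon\}$ | Almost sure convergence | 5 |
| A Markov quadratic problem | $\eta L\gtrsim\max\{1/\tau,\varepsilon\}$ | Almost sure divergence | 7 |

## 2 Preliminaries

### 2.1 Auxiliary sequences for the momentum iteration

Write

$$
\varepsilon=1-\beta,\qquad \eta=\gamma/\varepsilon,\qquad \ell=\beta/\varepsilon-\alpha\in[0,1/\varepsilon].
$$

We use the standard auxiliary points $y_k=\theta_k-\alpha v_k$ and $z_k=\theta_k+\ell v_k$ (Ghadimi et al., 2015; Yang et al., 2016). By (2),

$$
y_{k+1}=y_k+v_{k+1},\qquad z_{k+1}=z_k-\eta g_k. \tag{4}
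$$

We set $\theta_{-1}=y_{-1}=\theta_0$ and $v_{-1}=0$. Samples take values in a standard Borel space, and $\mathcal F_k=\sigma(\xi_0,\dots,\xi_{k-1})$. Hence $\theta_k$ and $v_k$ are $\mathcal F_k$-measurable.

The letter $c$ denotes a fixed, sufficiently small universal constant. The letter $C$ denotes universal constants that may change from line to line and do not depend on $c$.

### 2.2 Assumptions on the losses and the data

**Assumption 1 (Smoothness).** Every $f(\cdot;\xi)$ has an $L$-Lipschitz gradient. Under $\pi$, $f(\theta_0;\cdot)$ is integrable and $\nabla f(\theta_0;\cdot)$ is square integrable. Moreover, $F^\star=\inf F>-\infty$. We write $\Delta=F(\theta_0)-F^\star$.

**Assumption 2 (Mixing).** Every $\xi_k$ has law $\pi$. There is an integer $\tau\ge1$ such that the conditional law $P_{k,j}$ of $\xi_{k+j}$ given $\mathcal F_k$ satisfies

$$
\|P_{k,j}-\pi\|_{\rm TV}\le2^{1-j/\tau}\quad\text{a.s., for all }k,j\ge0.
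$$

A stationary Markov chain with mixing time at most $\tau$, meaning $\sup_\xi\|P^\tau(\xi,\cdot)-\pi\|_{\rm TV}\le1/4$, satisfies this assumption. Indeed, its distance to $\pi$ after $j$ steps is at most $2^{-\lfloor j/\tau\rfloor}$ (Levin and Peres, 2017, Section 4.5). The upper bounds below do not need the Markov property.

**Assumption 3 (Convexity).** Every $f(\cdot;\xi)$ is convex, and $F$ has a minimizer $\theta^\star$. We write $D=\|\theta_0-\theta^\star\|$ and $\sigma^2=\mathbb E_\pi\|\nabla f(\theta^\star;\xi)\|^2$.

Interpolation means $\sigma=0$. For non-convex losses we use the following condition instead.

**Assumption 4 (Conditional growth).** There are $\rho\ge1$ and $\delta\ge0$ such that, almost surely, for all $k$ and $\theta$,

$$
\int\|\nabla f(\theta;\xi)\|^2P_{k,0}(d\xi)\le\rho\|\nabla F(\theta)\|^2+\delta .
$$

Under Assumptions 1 and 2, all iterates and gradients are square integrable, by induction on $k$.

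## 3 Convergence below the threshold

### 3.1 Decoupling lemmas for momentum and data

Fix $T\ge1$ and $r\in[0,\varepsilon/2]$, and let $w_k=(1-r)^{-k}$. Only the strongly convex case uses $r>0$. For a random sequence $u$, define

$$
\|u\|_w^2=\sum_{k=0}^{T-1}w_k\mathbb E\|u_k\|^2,\qquad \partial u_0=0,\qquad \partial u_k=u_k-(1-r)u_{k-1}\quad(k\ge1).
$$

The analysis tracks four quantities:

$$
G=\|g\|_w,\quad V=\|v\|_w,\quad U=\|(\theta_k-\theta_{k-1})_k\|_w,\quad W=-\sum_{k<T}w_k\mathbb E\langle g_k,v_k\rangle .
$$

The quantity $W$ measures how much the gradients reinforce the existing velocity. It is the source of resonance. The first lemma holds for any data.

**Lemma 1.** We have $V\le\gamma G/(\varepsilon-r)\le2\eta G$, $U\le4V$, and

$$
w_{T-1}\mathbb E\|v_T\|^2+\tfrac\varepsilon2V^2\le2\beta\gamma W+\gamma^2G^2. \tag{5}
$$

For any fixed point $\theta^\star\in\mathbb R^d$,

$$
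w_{T-1}\mathbb E\|z_T-\theta^\star\|^2+2\eta\sum_{k<T}w_k\mathbb E\langle g_k,\theta_k-\theta^\star\rangle
\le\|\theta_0-\theta^\star\|^2+r\|z-\theta^\star\|_w^2+2\eta\ell W+\eta^2G^2. \tag{6}
$$

The next lemma separates the iterates from the samples. Let $\phi$ be any loss that satisfies Assumption 1 and has mean $F$; the iterates are still those of (2). Call $S$ a *gradient bound for $\phi$* if

$$
\sum_{k<T}w_k\mathbb E\|\nabla\phi(\theta_k;\xi_k)\|^2\le S^2
\quad\text{and}\quad
\sum_{k<T}w_k\mathbb E\int\|\nabla\phi(\theta_k;\xi)\|^2\pi(d\xi)\le S^2.
$$

**Lemma 2.** Under Assumptions 1 and 2, let $S$ be a gradient bound for $\phi$, and put $N=16\tau S+32\tau^2LU$.

(a) If each $u_k$ is $\mathcal F_k$-measurable and square integrable, then

$$
\Big|\sum_{k<T}w_k\mathbb E\langle\nabla\phi(\theta_k;\xi_k)-\nabla F(\theta_k),u_k\rangle\Big|\le N\|\partial u\|_w+8\tau LU\|u\|_w.
$$

(b) If $\phi(\theta^\star;\cdot)=0$ and $X=\|\theta-\theta^\star\|_w$, then

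$$
\Big|\sum_{k<T}w_k\mathbb E[\phi(\theta_k;\xi_k)-F(\theta_k)]\Big|\le N(U+rX)+4\tau L(U^2+rX^2).
$$

All errors are measured by second moments along the trajectory. No additive mixing error remains, which is why we need neither bounded gradients nor logarithmic factors.

**Lemma 3.** Under Assumptions 1 and 2, let $\eta L\tau\le1/280$ and let $S$ be a gradient bound for $f$. Put

$$
A=\sum_{k<T}w_k\mathbb E[F(\theta_k)-F^\star],\qquad K=\Delta+rA+\gamma\tau S^2.
$$

Then $U\le8\eta S$, $N\le17\tau S$, and

$$
W\le CK,\qquad w_{T-1}\mathbb E\|v_T\|^2+\varepsilon V^2\le C\gamma K.
$$

For $r=0$, Cauchy–Schwarz alone gives $W\le\gamma G^2/\varepsilon$. Lemma 3 replaces the optimizer's memory $1/\varepsilon$ by $\tau$, at the price of the initial gap $\Delta$. The three lemmas are proved in Appendix A.

### 3.2 Expected convergence rates

**Theorem 1.** Let Assumptions 1–3 hold, let $F$ be $\mu$-strongly convex, and let $\eta\le c/(L\tau)$. With $r=c\min\{\eta\mu,1-\beta\}$,

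$$
\mathbb E\|\theta_T-\theta^\star\|^2\le C(1-r)^T\Big(D^2+\frac{\eta\Delta}{1-\beta}\Big)+\frac{C\eta^2\tau\sigma^2}{r}.
$$

**Theorem 2.** Let Assumptions 1–3 hold and $\eta\le c/(L\tau)$. Then $\bar\theta_T=\frac1T\sum_{k<T}\theta_k$ satisfies

$$
\mathbb E[F(\bar\theta_T)-F^\star]\le\frac{D^2}{\eta T}+\frac{C\Delta}{(1-\beta)T}+C\eta\tau\sigma^2.
$$

**Proof sketch.** Lemma 2(b) compares the losses on the stream with the population losses. It also bounds $S^2$ by the cumulative objective gap and the variance at the optimum. Lemma 3 then controls every momentum term in (6). See Appendix B.1 for both proofs.

Choosing $\eta=\min\{c/(L\tau),D/(\sigma\sqrt{\tau T})\}$ in Theorem 2 gives

$$
\mathbb E[F(\bar\theta_T)-F^\star]=\mathcal O\Big(\frac{\tau LD^2+\Delta/(1-\beta)}{T}+D\sigma\sqrt{\frac\tau T}\Big).
$$

The two memories enter additively, and the statistical term does not involve $\beta$. Its order $\sqrt{\tau/T}$ is that of the lower bound of Duchi et al. (2012) for Lipschitz losses.

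**Theorem 3.** Let Assumptions 1, 2, and 4 hold and $\eta\le c/(\rho L\tau)$. Then

$$
\frac1T\sum_{k<T}\mathbb E\|\nabla F(\theta_k)\|^2\le\frac{2\Delta}{\eta T}+\frac{CL\Delta}{(1-\beta)T}+C\eta L\tau\delta.
$$

**Proof sketch.** We add a forward descent inequality to $\beta$ times a backward one, as in Lemma 4 of Zhang, Shi, and Gu (2026). This cancels the past gradients and leaves squared velocities, which Lemma 3 controls. Lemma 2(a) removes the sampling bias. Details are in Appendix B.2.

### 3.3 Almost sure convergence under interpolation

When the data mix slowly, a bound that ignores their order allows larger steps.

**Theorem 4.** Run (2) on any sequence of convex $L$-smooth losses $f_k$ with a common minimizer $\theta^\star$. If $\eta L(1+2\ell)\le2$, then $\|\theta_k-\theta^\star\|\le D$ for all $k$. If the inequality is strict, then

$$
\max\Big\{\sum_{k\ge0}\big(f_k(\theta_k)-f_k(\theta^\star)\big),\ \frac1L\sum_{k\ge0}\|g_k\|^2\Big\}\le\frac{D^2}{\eta\,(2-\eta L(1+2\ell))}.
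$$

For heavy ball, the condition reads $\gamma L\le2(1-\beta)^2/(1+\beta)$. It is a time-domain form of the circle criterion; see Ugrinovskii et al. (2022) for its use on a fixed objective. Combining the two regimes gives the positive half of (3).

**Theorem 5.** Let Assumptions 1–3 hold with $\sigma=0$. If $\eta L<\max\{c/\tau,\ 2/(1+2\ell)\}$, then $\sum_k\mathbb E[F(\theta_k)-F^\star]<\infty$. In particular, $F(\theta_k)\to F^\star$ almost surely.

The proofs are in Appendices B.3 and B.4.

## 4 Divergence above the threshold

All losses in this section are convex quadratics minimized at $0$. We measure growth by

$$
\Lambda=\limsup_{k\to\infty}\frac1k\log\|\theta_k\|.
$$

First, the constant in Theorem 4 is exact.

**Theorem 6.** If $\eta L(1+2\ell)>2$, there is a periodic sequence $x_k\in\mathbb R^2$ with $\|x_k\|^2\le L$ such that the losses $\frac12\langle x_k,\theta\rangle^2$ give $\Lambda>0$ for every $\theta_0$ outside a line.

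**Proof sketch.** A slowly rotating feature supports an outward spiral. Appendix C.1 computes it explicitly.

A periodic stream does not mix. The next result shows that divergence needs no periodicity, and occurs even when the data are forgotten much faster than the momentum.

**Theorem 7.** Fix $\alpha,\beta,L,\tau$, and let

$$
\bar\eta=\frac1L\max\Big\{\frac4\tau,\ 120(1-\beta)\Big\}.
$$

There are a finite stationary Markov chain with mixing time at most $\tau$ and $L$-smooth diagonal quadratic losses, with $F$ $\mu$-strongly convex for some $0<\mu\le(1-\beta)L$, such that the following hold from $\theta_0=(1,\dots,1)$.

1. For every $\eta\ge\bar\eta$, iteration (2) has $\Lambda>0$ almost surely.
2. For every $\eta<\bar\eta$, iteration (2) has $\Lambda\ge-4\bar\eta\mu$.
3. SGD without momentum and with step size $1/L$ has $\Lambda\le-\mu/L$ almost surely.

**Proof sketch.** The features are active in rare bursts of length of order $\min\{\tau,1/\varepsilon\}$. The iterate hardly moves during a burst, so nearly identical gradients accumulate. The stored velocity then overshoots the minimizer by a factor of at least two. Closely spaced bursts can cancel, but a logarithmic potential shows that this does not offset the growth. The full argument is in Appendix C.2.

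By parts 2 and 3, no step size avoids a slowdown of order $\min\{\tau,1/(1-\beta)\}$ relative to SGD. The order of the samples is the cause. If the same losses are sampled independently, Theorem 1 with $\tau=1$ gives momentum a rate of order $\mu/L$.

**Corollary 1.** Let $\gamma^\star$ be the infimum of the step sizes for which $F(\theta_k)\to F^\star$ fails with positive probability on some problem satisfying Assumptions 1–3 with $\sigma=0$. Then

$$
\frac{1-\beta}L\max\Big\{\frac c\tau,\ 1-\beta\Big\}\le\gamma^\star\le\frac{1-\beta}L\max\Big\{\frac4\tau,\ 120(1-\beta)\Big\}.
$$

This follows from Theorems 5 and 7, since $2/(1+2\ell)\ge2\varepsilon/(1+\beta)\ge\varepsilon$.

## 5 Conclusion

On smooth convex problems with dependent data, the safe effective step size of momentum shrinks by the smaller of the mixing time and the momentum memory. For $\eta\lesssim1/(L\tau)$, the unmodified method converges at the rates above for every momentum parameter. Beyond the threshold, a finite Markov chain and quadratic losses suffice for divergence.

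**Limitations and future work.** The constants in Corollary 1 are not optimized, and the exact constant is determined only for arbitrary orders. Assumption 2 requires mixing uniformly over the past. We do not show that the non-convex step-size condition is sharp, and our rates are not accelerated. Adaptive methods such as Adam would need a separate analysis.

## Appendix A. Proofs of the technical lemmas

### A.1 Proof of Lemma 1

Delaying a sequence by one step and inserting a zero multiplies its $w$-norm by at most $(1-r)^{-1/2}\le\sqrt2$. Hence (2) gives $\sqrt{1-r}\,V\le\beta V+\gamma G$. Since $\sqrt{1-r}-\beta\ge\varepsilon-r$, the bound on $V$ follows. The identity $\theta_k-\theta_{k-1}=(1+\alpha)v_k-\alpha v_{k-1}$ gives $U\le(2+\sqrt2)V$.

Next, multiply

$$
\|v_{k+1}\|^2-\beta^2\|v_k\|^2=-2\beta\gamma\langle g_k,v_k\rangle+\gamma^2\|g_k\|^2
$$

by $w_k$, sum over $k<T$, and take expectations. The left side becomes $w_{T-1}\mathbb E\|v_T\|^2+(1-r-\beta^2)V^2$. As $1-r-\beta^2\ge\varepsilon/2$, this proves (5).

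Finally, (4) gives

$$
\|z_{k+1}-\theta^\star\|^2=\|z_k-\theta^\star\|^2-2\eta\langle g_k,\theta_k-\theta^\star\rangle-2\eta\ell\langle g_k,v_k\rangle+\eta^2\|g_k\|^2.
$$

The same weighted summation, with $w_k-w_{k-1}=rw_k$ and $z_0=\theta_0$, proves (6). ∎

### A.2 Proof of Lemma 2

Define the $\mathcal F_k$-measurable function

$$
H_k(\theta)=\sum_{j=0}^{T-1-k}\int\phi(\theta;\xi)\,(P_{k,j}-\pi)(d\xi).
$$

Then $H_T=0$, and $H_0=0$ because every sample has law $\pi$. By the tower property,

$$
\mathbb E[\phi(\theta_k;\xi_k)-F(\theta_k)\mid\mathcal F_k]=\mathbb E[H_k(\theta_k)-H_{k+1}(\theta_k)\mid\mathcal F_k], \tag{7}
$$

and the same identity holds for gradients.

We use $1-2^{-t}\ge t/2$ for $t\in[0,1]$. It shows that $\nabla H_k$ is Lipschitz with constant

$$
2L\sum_{j\ge0}2^{1-j/\tau}\le8\tau L. \tag{8}
$$

We next prove

$$
\|(\nabla H_k(\theta_k))_k\|_w\le N. \tag{9}
$$

For a vector-valued function $a$, Cauchy–Schwarz with respect to $|P-\pi|\le P+\pi$ gives

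$$
\Big\|\int a\,d(P-\pi)\Big\|\le\sqrt{2\|P-\pi\|_{\rm TV}}\,\big(\|a\|_{L^2(P)}+\|a\|_{L^2(\pi)}\big).
$$

Apply this to $a=\nabla\phi(\theta_k;\cdot)$ and $P=P_{k,j}$, and put $\kappa=2^{-1/(2\tau)}$. Minkowski's inequality bounds the left side of (9) by

$$
\sum_{j<T}2\kappa^j\Big[\Big(\sum_{k<T-j}w_k\mathbb E\|\nabla\phi(\theta_k;\xi_{k+j})\|^2\Big)^{1/2}+S\Big].
$$

By smoothness,

$$
\|\nabla\phi(\theta_k;\xi_{k+j})\|\le\|\nabla\phi(\theta_{k+j};\xi_{k+j})\|+L\sum_{i=1}^j\|\theta_{k+i}-\theta_{k+i-1}\|.
$$

Since the weights are nondecreasing, the square bracket is at most $2S+jLU$. Now $\sum_j\kappa^j\le4\tau$ and $\sum_jj\kappa^j\le16\tau^2$, which proves (9).

For part (a), identity (7) for gradients and summation by parts turn the sum into

$$
\sum_{k=1}^{T-1}w_k\mathbb E\Big[\langle\nabla H_k(\theta_k),\partial u_k\rangle+(1-r)\langle\nabla H_k(\theta_k)-\nabla H_k(\theta_{k-1}),u_{k-1}\rangle\Big].
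$$

Cauchy–Schwarz, (8), and (9) give the claim.

For part (b), we have $H_k(\theta^\star)=0$. The sum therefore equals

$$
\sum_{k=1}^{T-1}w_k\mathbb E\Big[(1-r)\big(H_k(\theta_k)-H_k(\theta_{k-1})\big)+r\big(H_k(\theta_k)-H_k(\theta^\star)\big)\Big].
$$

By (8), for any $\theta'$,

$$
|H_k(\theta_k)-H_k(\theta')|\le\|\nabla H_k(\theta_k)\|\,\|\theta_k-\theta'\|+4\tau L\|\theta_k-\theta'\|^2.
$$

Use this with $\theta'=\theta_{k-1}$ and $\theta'=\theta^\star$, then apply Cauchy–Schwarz and (9). ∎

### A.3 Proof of Lemma 3

Normalize $F^\star=0$. Smoothness gives $\|\nabla F\|^2\le2LF$, and hence

$$
\sqrt{F(\theta')}\le\sqrt{F(\theta)}+\sqrt{L/2}\,\|\theta'-\theta\|. \tag{10}
$$

Since $y_k-y_{k-1}=v_k$ and $\|\theta_k-y_k\|\le\|v_k\|$, it also gives

$$
|F(y_k)-F(y_{k-1})-\langle\nabla F(\theta_k),v_k\rangle|\le\tfrac32L\|v_k\|^2. \tag{11}
$$

Lemma 1 and $G\le S$ imply $U\le8\eta S$. Thus $N\le(16+256\eta L\tau)\tau S\le17\tau S$.

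We split $W$ into its population part and its sampling error. By (10), $F(y_k)\le2F(\theta_k)+L\|v_k\|^2$. Using (11) and $w_{k+1}-w_k\le2rw_k$, we get

$$
-\sum_{k<T}w_k\mathbb E\langle\nabla F(\theta_k),v_k\rangle
\le\Delta+2r\sum_{k<T}w_k\mathbb EF(y_k)+\tfrac32LV^2\le\Delta+4rA+3LV^2.
$$

For the sampling error, note that $\partial v_k=-\gamma g_{k-1}-(\varepsilon-r)v_{k-1}$ for $k\ge1$. Therefore $\|\partial v\|_w\le\sqrt2(\gamma G+\varepsilon V)\le5\gamma S$. Lemma 2(a) with $u=v$, together with $U\le4V$, now yields

$$
W\le\Delta+4rA+85\gamma\tau S^2+35\tau LV^2. \tag{12}
$$

Insert (12) into (5). The term in $V^2$ on the right is at most $70(\eta L\tau)\varepsilon V^2\le\varepsilon V^2/4$, so it can be moved to the left. This proves the velocity bound. Finally, $\tau LV^2\le\varepsilon V^2/\gamma\le CK$, and (12) gives $W\le CK$. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorems 1 and 2

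Translate so that $\theta^\star=0$, and subtract $f(0;\xi)$ from each loss. Then $F^\star=0$. Take $c\le1/280$ and $r=c\min\{\eta\mu,\varepsilon\}$, with $\mu=0$ for Theorem 2. With $X=\|\theta\|_w$, we have $\mu X^2\le2A$, so

$$
rX^2\le2c\eta A. \tag{13}
$$

**A gradient bound.** Let $\tilde f(\theta;\xi)=f(\theta;\xi)-\langle\nabla f(0;\xi),\theta\rangle$. This loss is nonnegative and $L$-smooth, vanishes at $0$, and has mean $F$. Consequently,

$$
\|\nabla\tilde f\|^2\le2L\tilde f,\qquad\|\nabla f\|^2\le4L\tilde f+2\|\nabla f(0;\xi)\|^2.
$$

Define

$$
B=\sum_{k<T}w_k\mathbb Ef(\theta_k;\xi_k),\qquad
\tilde B=\sum_{k<T}w_k\mathbb E\tilde f(\theta_k;\xi_k),\qquad
\Sigma=\sigma^2\sum_{k<T}w_k.
$$

Then the number $S$ given by

$$
S^2=4L(A+\tilde B)+2\Sigma \tag{14}
$$

is a gradient bound for both $f$ and $\tilde f$.

From (13), (14), and $r\le\eta L$, we get $LrX^2\le\eta S^2$ and $rX\le\eta S$. Lemma 3 gives $U\le8\eta S$ and $N\le17\tau S$. Applying Lemma 2(b) to both losses, we obtain

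$$
|B-A|+|\tilde B-A|\le C\eta\tau S^2. \tag{15}
$$

Thus $S^2\le8LA+C\eta L\tau S^2+2\Sigma$. For small enough $c$,

$$
S^2\le16LA+4\Sigma. \tag{16}
$$

**The distance estimate.** We have

$$
\langle g_k,\theta_k\rangle\ge f(\theta_k;\xi_k),\qquad
\|z\|_w^2\le2X^2+2\ell^2V^2,\qquad
\tfrac12\|\theta_T\|^2\le\|z_T\|^2+\ell^2\|v_T\|^2.
$$

Hence (6) implies

$$
\tfrac12w_{T-1}\mathbb E\|\theta_T\|^2+2\eta B
\le D^2+2rX^2+\eta^2S^2+\big[2r\ell^2V^2+2\eta\ell W+\ell^2w_{T-1}\mathbb E\|v_T\|^2\big].
$$

Since $\ell\le1/\varepsilon$ and $r\le c\varepsilon$, Lemma 3 bounds the bracket by

$$
C\eta K/\varepsilon\le C\big(\eta\Delta/\varepsilon+c\eta A+\eta^2\tau S^2\big).
$$

Now use (13), (15), (16), and $\eta L\tau\le c$ to get

$$
\tfrac12w_{T-1}\mathbb E\|\theta_T\|^2+2\eta A\le D^2+C\eta\Delta/\varepsilon+Cc\,\eta A+C\eta^2\tau\Sigma.
$$

Choose $c$ so that $Cc\le1$. Then

$$
\tfrac12w_{T-1}\mathbb E\|\theta_T\|^2+\eta A\le D^2+C\eta\Delta/\varepsilon+C\eta^2\tau\Sigma. \tag{17}
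$$

For $r>0$, we have $\Sigma\le\sigma^2w_{T-1}/r$ and $1/w_{T-1}\le2(1-r)^T$. This gives Theorem 1. For $r=0$, we have $\Sigma=T\sigma^2$, and Jensen's inequality gives Theorem 2. ∎

### B.2 Proof of Theorem 3

Take $r=0$ and normalize $F^\star=0$. Put

$$
R^2=\sum_{k<T}\mathbb E\|\nabla F(\theta_k)\|^2,\qquad S^2=\rho R^2+T\delta\ge R^2.
$$

Assumption 4 at $k=0$ is the growth bound under $\pi$, so $S$ is a gradient bound for $f$. Apply Lemma 2(a) with $u_k=\nabla F(\theta_k)$, for which $\|\partial u\|_w\le LU$. With Lemma 3, this gives

$$
R^2\le\sum_{k<T}\mathbb E\langle g_k,\nabla F(\theta_k)\rangle+C\eta L\tau S^2. \tag{18}
$$

Smoothness and $\|\theta_k-y_k\|\le\|v_k\|$ imply

$$
-\langle\nabla F(\theta_k),v_{k+1}\rangle\le F(y_k)-F(y_{k+1})+\tfrac L2\|v_k\|^2+L\|v_{k+1}\|^2.
$$

Add $\beta$ times the upper bound on $\langle\nabla F(\theta_k),v_k\rangle$ from (11). Since $\gamma g_k=\beta v_k-v_{k+1}$, summation gives

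$$
\gamma\sum_{k<T}\mathbb E\langle g_k,\nabla F(\theta_k)\rangle
\le\varepsilon\Delta+\mathbb E[\beta F(y_{T-1})-F(y_T)]+3LV^2+L\mathbb E\|v_T\|^2.
$$

By (10) and $\beta(a+b)^2\le a^2+b^2/\varepsilon$, we have $\beta F(y_{T-1})-F(y_T)\le L\|v_T\|^2/(2\varepsilon)$. Divide by $\gamma$ and use Lemma 3 and (18):

$$
R^2\le\frac\Delta\eta+\frac{CL\Delta}\varepsilon+C\eta L\tau(\rho R^2+T\delta).
$$

For small enough $c$, the coefficient of $R^2$ on the right is at most $1/2$. Rearranging proves the theorem. ∎

### B.3 Proof of Theorem 4

Apply Lemma 1 to the given sequence with $r=0$. Then $W\le GV\le\eta G^2$. Let $I=\sum_{k<T}\langle g_k,\theta_k-\theta^\star\rangle$. Cocoercivity gives $G^2\le LI$, so (6) yields

$$
\|z_T-\theta^\star\|^2+\eta\big(2-\eta L(1+2\ell)\big)I\le D^2.
$$

By convexity, $I$ also bounds the cumulative loss gap. This proves both sum bounds, and shows that $\|z_k-\theta^\star\|\le D$ for all $k$.

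Finally, $y_k=\beta y_{k-1}+\varepsilon z_k$, and $\theta_k$ lies on the segment between $y_k$ and $z_k$. All these points therefore stay in the ball of radius $D$ around $\theta^\star$. ∎

### B.4 Proof of Theorem 5

Use the normalization of Appendix B.1 with $r=0$. If $\eta L\le c/\tau$, then (17) bounds $A$ uniformly in $T$.

Otherwise, $\eta L(1+2\ell)<2$. Since $\sigma=0$, Theorem 4 applies to almost every path. Thus $B=\tilde B$, $G$, and $U\le4\eta G$ are bounded uniformly in $T$. The gradient bound (14) and Lemma 2(b) need no step-size condition. They give

$$
A\le B+32\tau U\sqrt{L(A+B)}+36\tau^2LU^2,
$$

so $A$ is again bounded uniformly in $T$. By monotone convergence, $\sum_k(F(\theta_k)-F^\star)$ has finite expectation, and is therefore finite almost surely. ∎

## Appendix C. Proofs for Section 4

For the losses considered here, $\|g_k\|\le L\|\theta_k\|$. If $\|\theta_k\|=O(q^k)$ with $q>\beta$, then (2) gives $\|v_k\|=O(q^k)$. Consequently,

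$$
\limsup_{k\to\infty}\frac1k\log\|(\theta_k,v_k)\|\le\max\{\Lambda,\log\beta\}. \tag{19}
$$

It therefore suffices to bound the growth of the full state from below.

### C.1 Proof of Theorem 6

Identify $\mathbb R^2$ with $\mathbb C$, and define

$$
\Gamma(\zeta)=\frac{\gamma\ell}{\zeta-\beta}-\frac\eta{\zeta-1}.
$$

On the unit circle, $\operatorname{Re}\frac1{\zeta-1}=-\frac12$. Hence $\operatorname{Re}\Gamma(e^{2\pi i/n})\to\eta(\ell+\frac12)>1/L$ as $n\to\infty$. By continuity, we can choose $n\ge2$ and $q>1$ such that $\zeta=qe^{2\pi i/n}$ satisfies $\operatorname{Re}\Gamma(\zeta)>1/L$. Set

$$
x_k=e^{2\pi ik/n}\big/\sqrt{\operatorname{Re}\Gamma(\zeta)}.
$$

The sequences

$$
g_k=\zeta^k,\qquad v_k=-\frac{\gamma\zeta^k}{\zeta-\beta},\qquad z_k=-\frac{\eta\zeta^k}{\zeta-1},\qquad\theta_k=z_k-\ell v_k=\Gamma(\zeta)\zeta^k
$$

satisfy the recursions for $v$ and $z$, and $g_k=\langle x_k,\theta_k\rangle x_k$. They therefore solve (2), though with nonzero initial velocity.

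In the rotating coordinates $e^{-2\pi ik/n}(\theta_k,v_k)$, iteration (2) is a fixed real-linear map on $\mathbb R^4$. The solution above shows that this map has eigenvalue $q$. Let $\lambda(\theta,v)=\langle\lambda_1,\theta\rangle+\langle\lambda_2,v\rangle$ be a corresponding nonzero left eigenvector.

Suppose that $\lambda_1=0$. At the state $(0,\lambda_2)$ the gradient vanishes, so after one step $\lambda$ is at most $\beta\|\lambda_2\|^2$. It must equal $q\|\lambda_2\|^2$, a contradiction. Hence $\lambda_1\ne0$.

Starting from $(\theta_0,0)$, the functional equals $q^k\langle\lambda_1,\theta_0\rangle$ at time $k$. By (19), $\Lambda\ge\log q$ unless $\theta_0\perp\lambda_1$. ∎

### C.2 Proof of Theorem 7

The losses have the form $\frac12\sum_ih_i(\xi)\theta_{(i)}^2$, so the coordinates evolve separately.

**Step 1: constant curvature.** On a coordinate with constant curvature $h>0$, the sequence $y_k$ obeys a linear recurrence with characteristic polynomial

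$$
\chi_h(\zeta)=(\zeta-1)(\zeta-\beta)+\gamma h\big((1+\alpha)\zeta-\alpha\big).
$$

Since $\chi_h(1)>0$, neither root equals $1$. If $\zeta,\zeta'$ are the roots, then $y_{-1}=y_0=1$ gives

$$
y_k-\zeta'y_{k-1}=\zeta^k(1-\zeta').
$$

The left side is a fixed linear function of $(\theta_k,v_k)$. By (19),

$$
\Lambda\ge\log|\zeta|\quad\text{for every real root with }|\zeta|>\beta. \tag{20}
$$

Give the first coordinate constant curvature $L$. If $\gamma L>4$, then $\chi_L(-1)<0$, so there is a root below $-1$ and $\Lambda>0$.

When $\varepsilon\ge1/5$, every $\eta\ge\bar\eta$ has $\gamma L\ge120\varepsilon^2>4$. Part 1 then holds with a one-state chain. In Steps 2–4, assume $\varepsilon<1/5$ and $\bar\eta\le\eta\le4/(\varepsilon L)$.

**Step 2: the chain.** Let $n=\min\{\tau,\lceil1/(30\varepsilon)\rceil\}$, so that $\bar\eta Ln\ge4$ and $(n-1)\varepsilon\le1/30$. The states are $0,1,\dots,n$. From state $0$, the chain moves to $1$ with probability $p$ and otherwise stays. The other transitions are deterministic: $1\to2\to\dots\to n\to0$. We choose $p\le1/(4n)$ in Step 4.

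The stationary law has $\pi(0)=1/(1+np)\ge1-np$. From any state, the chain is at $0$ after $n$ steps with probability at least $1-np$. Its distance from $\pi$ is then at most $np\le1/4$, so its mixing time is at most $n\le\tau$.

Add coordinates indexed by $i=0,1,\dots$ whose curvature is $0$ in state $0$ and $(4/5)^iL$ in all other states. Finitely many suffice to ensure that, for each $\eta$ in our range, one of these curvatures $h$ satisfies

$$
s:=\eta hn\in[4,5].
$$

Fix such a coordinate.

**Step 3: one burst.** Use the state $(z,\omega)$ with $\omega=\ell v$, so that $\theta=z-\omega$. A stay of $j$ steps in state $0$ acts by $\mathsf D_j=\operatorname{diag}(1,\beta^j)$.

Put $\nu=\ell\varepsilon\in[0,1]$, and note that $1-\nu=(1+\alpha)\varepsilon\le2\varepsilon$. A step in any other state acts by

$$
z'=z-\frac sn\theta,\qquad\omega'=\beta\omega-\frac{\nu s}n\theta,\qquad\theta'=\theta+\varepsilon\omega-\frac{(1-\nu)s}n\theta.
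$$

Its determinant is $\beta-\alpha\varepsilon s/n\ge\beta(1-5\varepsilon)>0$. Let $\mathsf M$ be the matrix of $n$ such steps, with first row $(a,b)$. By compactness, $\|\mathsf M^{-1}\|_\infty\le K_0$ for all $s\in[4,5]$, where $K_0\ge1$ does not depend on $p$.

We claim that

$$
a\le-2,\qquad b\ge3. \tag{21}
$$

Start a burst from $(1,0)$ or $(0,1)$, and index its steps from zero. Then $\theta_0=1$ or $\theta_0=-1$, respectively, and $|\omega_0|\le1$. Suppose that $|\theta_t-\theta_0|\le1/4$ for all $t\le j$, where $j\le n-2$. Then $|\omega_j|\le1+\frac{25j}{4n}$, and

$$
|\theta_{j+1}-\theta_j|\le\varepsilon\Big(1+\frac{25(j+2)}{4n}\Big)\le\frac{29}4\varepsilon.
$$

Since $\frac{29}4(n-1)\varepsilon<\frac14$, induction gives $|\theta_j-\theta_0|\le1/4$ for all $j<n$. Now $z_n=z_0-\frac sn\sum_{j<n}\theta_j$ proves (21).

**Step 4: almost sure growth.** Let $Y_m$ be the state $(z,\omega)$ when the chain enters $0$ from $n$ for the $m$-th time. It is nonzero because every step is invertible. We have

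$$
Y_{m+1}=\mathsf M\mathsf D_{J_m}Y_m,
$$

where $J_m$ is independent of the past and has the law $\mathbb P(J=j)=p(1-p)^{j-1}$ for $j\ge1$.

For $Y=(Y^1,Y^2)\ne0$, define $\Phi(Y)=\mathbb E\log\|\mathsf D_JY\|_\infty$. Then

$$
\max\Big\{\log|Y^1|,\ \log\|Y\|_\infty+\frac{\log\beta}p\Big\}\le\Phi(Y)\le\log\|Y\|_\infty. \tag{22}
$$

Given the past, with $Y_m=Y$, the expected increment of $\Phi$ is $\mathbb E\psi(J)$, where

$$
\psi(j)=\Phi(\mathsf M\mathsf D_jY)-\log\|\mathsf D_jY\|_\infty.
$$

We use two lower bounds on $\psi$. First, (22) gives, for every $j$,

$$
\psi(j)\ge-\log K_0+\frac{\log\beta}p. \tag{23}
$$

Second, let $j^*\in\mathbb R$ solve $|aY^1|=|bY^2|\beta^{j^*}$, and put $j^*=\infty$ if $Y^1Y^2=0$. By (21),

$$
|aY^1+b\beta^jY^2|\ge\max\{|aY^1|,|b\beta^jY^2|\}\,(1-\beta^{|j-j^*|})\ge2\|\mathsf D_jY\|_\infty(1-\beta^{|j-j^*|}).
$$

Hence (22) also gives

$$
\psi(j)\ge\log2+\log(1-\beta^{|j-j^*|}). \tag{24}
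$$

At most one integer satisfies $|j-j^*|<1/2$. Use (23) for that integer and (24) for all others. Each value of $J$ has probability at most $p$, so

$$
\mathbb E\psi(J)\ge(1-p)\log2+\log\beta-p\log K_0+2p\sum_{i\ge0}\log(1-\beta^{i+1/2}).
$$

The series converges. As $p\to0$, the right side tends to $\log(2\beta)>\log(8/5)>1/3$. Fix $p$ small enough that it is at least $1/3$. This choice is uniform in $Y$ and $s$, so the chain does not depend on $\eta$.

By (22), $|\Phi(Y_{m+1})-\Phi(Y_m)|$ is at most a constant times $1+J_m$. The increments thus have uniformly bounded second moments. The strong law for martingale differences gives

$$
\liminf_{m\to\infty}\frac{\log\|Y_m\|_\infty}m\ge\liminf_{m\to\infty}\frac{\Phi(Y_m)}m\ge\frac13\quad\text{a.s.}
$$

The $m$-th entrance time, divided by $m$, converges almost surely to $n+1/p$. By (19), $\Lambda>0$. This proves part 1.

**Step 5: comparison with SGD.** In either case for $\varepsilon$, add one last coordinate with constant curvature $\mu>0$. Choose $\mu$ smaller than $\varepsilon L$, than $\varepsilon/(4\bar\eta)$, and than the mean curvature of every other coordinate. Then $F$ is $\mu$-strongly convex.

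If $\eta<\bar\eta$, then $2\eta\mu<\varepsilon/2$, and

$$
\chi_\mu(1-2\eta\mu)\le-2\eta\mu(\varepsilon-2\eta\mu)+\gamma\mu<0.
$$

Thus $\chi_\mu$ has a root in $(1-2\eta\mu,1)$, and this root exceeds $\beta$. By (20), $\Lambda\ge\log(1-2\eta\mu)\ge-4\bar\eta\mu$, which is part 2.

SGD with step size $1/L$ multiplies coordinate $i$ by $1-h_i(\xi_k)/L\in[0,e^{-h_i(\xi_k)/L}]$. The ergodic theorem gives $\Lambda\le-\min_i\mathbb E_\pi h_i/L=-\mu/L$ almost surely, which is part 3. ∎

## Appendix D. More related works

### D.1 Stability of momentum

Andreyev et al. (2026) study linearized mean-square stability under independent sampling, and find that small-batch momentum behaves like SGD with step size $\gamma/(1-\beta)$. Theorem 7 shows that this equivalence can fail by an unbounded factor under dependence. Sahu et al. (2026) prove that momentum is suboptimal for tracking a drifting minimizer. In our examples the stream is stationary and all losses share one minimizer.

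Zhang, Shi, and Gu (2026) use pathwise decoupling lemmas to analyze heavy ball with sample-dependent steps of order $(1-\sqrt\beta)^2/L$ under independent sampling. Lemma 1 is a summed, constant-step counterpart of their convex decomposition, and Appendix B.2 uses their cancellation of two descent inequalities. By Theorem 6, no argument valid for every data order can pass the scale $(1-\beta)^2/L$. Lemma 3 passes it by using mixing.

### D.2 Stochastic optimization with dependent samples

Without momentum, finite-time bounds are known for Lipschitz convex losses (Duchi et al., 2012), least squares (Nagaraj et al., 2020), smooth losses (Even, 2023), and Polyak–Łojasiewicz objectives (Kar et al., 2026; Sarkar et al., 2026). Beznosikov et al. (2023) obtain accelerated rates, up to logarithmic factors, using randomized batches and a noise bound that holds in every state. Theorems 1 and 2 concern the unmodified single-sample method and need only the stationary variance at the optimum.

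The functions $H_k$ are finite-horizon solutions of the Poisson equation, a classical device in stochastic approximation (Benveniste et al., 1990). The square-root mixing estimate is the one behind the covariance inequality of Ibragimov (1962). Comparing stream losses with population losses through the slow movement of the iterates follows Agarwal and Duchi (2013). The additional step here is to bound $\nabla H_k$ by gradients that the algorithm meets later, and to pair it with the increments of the velocity. Those increments have size $\gamma$ rather than $\gamma/(1-\beta)$, which makes the condition on $\eta$ independent of $\beta$.
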